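# On the Optimal Acceleration of Monotone Incremental Expectation Maximization Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental EM method of Neal and Hinton decreases a free energy at every update, but its known guarantees are no better than those of batch EM. The faster variance reduced EM methods give up this monotonicity. We determine how fast a monotone incremental method can be. We introduce an over-relaxed incremental EM method, orEM, which is deterministic, computes one ordinary posterior per iteration, and never increases the free energy. For every ordering of the data it is accelerated. On convex problems with a large sample, it needs $O(\epsilon^{-1/2})$ passes instead of $O(\epsilon^{-1})$. Near a solution where batch EM needs order $\kappa$ passes to halve the error, it needs order $\sqrt\kappa$. Without convexity, it finds an $\epsilon$-stationary point for $n$ observations in $O(n\epsilon^{-7/8}+\epsilon^{-1})$ iterations, against the previous monotone bound $O(n/\epsilon)$. We also prove a speed limit for all monotone incremental methods. It shows that the square-root gain is the best possible, instance by instance, on convex problems and at regular global minimizers.

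## 1 Introduction

We consider penalized maximum likelihood estimation from observations $y_1,\dots,y_n$:

$$\min_{\theta\in\Theta}\ \overline{\mathcal L}(\theta):=\mathrm{Pen}(\theta)-\frac1n\sum_{i=1}^n\log\int_{\mathsf Z}f(z,y_i;\theta)\,\mu(dz).\tag{1}$$

The objective is finite, has a finite infimum $V^\star$, and may be non-convex. The complete data likelihood is a curved exponential family,

$$f(z,y;\theta)=f_0(z,y)\exp\big(\langle S(z,y),\phi(\theta)\rangle-\psi(\theta)\big),\qquad S(z,y)\in\mathbb R^d .$$

Write $p_i^\theta$ for the posterior density of $z$ given $y_i$, and $\bar s_i(\theta)$ for the mean of $S(\cdot,y_i)$ under $p_i^\theta$.

The batch EM method (bEM) of Dempster et al. (1977) recomputes all $n$ posteriors before each M-step. The incremental method (iEM) of Neal and Hinton (1998) stores the posteriors and refreshes one at a time. It keeps the main virtues of EM. Its statistics are always valid inputs to the M-step, it does not depend on the parameterization, and it is *monotone*: each update decreases the free energy, an upper bound on (1).

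Karimi, Wai, Moulines and Lavielle (2019) proved that iEM reaches a squared gradient norm $\epsilon$ in $O(n/\epsilon)$ iterations, which is the cost of bEM. They obtained $O(n^{2/3}/\epsilon)$ for two non-monotone methods, sEM-VR and fiEM, and noted as surprising that the monotone method is the slower one. This raises two questions. Can a monotone incremental method gain more than a constant factor over bEM? If so, how much?

Our contributions are the following.

- We introduce orEM. It reflects a stored distribution through the current posterior instead of overwriting it, and sweeps the data forwards and backwards with a separate memory for each direction. It is monotone for every value of its relaxation parameter (Lemma 1). Its two memories make it behave as a momentum method (Lemma 2).
- We prove global, non-asymptotic rates. The iteration complexity is $O(n\epsilon^{-7/8}+\epsilon^{-1})$ for stationarity (Theorem 1). It is $O(n\epsilon^{-1/2}+\epsilon^{-1})$ for the objective value, under a condition weaker than convexity (Theorem 2).
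- We prove an explicit local rate for models with finitely many latent states (Theorem 3). If $\rho$ is the fraction of missing information, the time scale $\kappa=1/(1-\rho)$ of bEM becomes $\sqrt\kappa$ for large $n$.
- We prove a speed limit for all monotone incremental methods, even those that know the solution (Theorem 4). It matches Theorems 2 and 3 instance by instance (Corollary 1).

**Prior Work.** The iEM method is a case of MISO, whose general convex rate is $O(n/\epsilon)$ (Mairal, 2015). To our knowledge, this bound and that of Karimi et al. (2019) are the best available for monotone incremental EM. Work on non-monotone methods (Chen et al., 2018; Fort et al., 2021) led to the bound $O(n+\sqrt n/\epsilon)$ of SPIDER-EM (Fort et al., 2020). Catalyst (Lin et al., 2015) accelerates MISO on convex problems through an outer loop that changes the objective.

Batch EM has many accelerations (Jamshidian and Jennrich, 1993; Varadhan and Roland, 2008). They include over-relaxation of the parameter update (Salakhutdinov and Roweis, 2003; Yu, 2012). These methods use the full data set at each step.

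We borrow several ideas. Square-root acceleration by over-relaxation is due to Young (1954), for consistently ordered linear systems. Its interpretation as damped second-order dynamics is due to Garabedian (1956). Over-relaxation is also used in Gibbs sampling (Adler, 1981) and, with a descent safeguard, in Sinkhorn's algorithm (Thibault et al., 2021). Symmetric orderings cancel commutators in splitting schemes (Strang, 1968).

The averaging argument behind the exponent $7/8$ follows Li and Lin (2023) and Okamura et al. (2024). The schedule in Theorem 2 is of Nesterov's type (Su et al., 2016). The logarithmic bound on triangular truncation in Theorem 3 was used for over-relaxation by Oswald (1994). The reflection of posteriors, the two-memory sweep and the resulting bounds are, to our knowledge, new.

## 2 Over-Relaxation for Incremental EM Methods

For densities $q=(q_1,\dots,q_n)$ on $\mathsf Z$, the free energy of Neal and Hinton is

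$$F(\theta,q):=\overline{\mathcal L}(\theta)+\frac1n\sum_{i=1}^n\mathrm{KL}(q_i\,\|\,p_i^\theta).\tag{2}$$

Let $\hat s=n^{-1}\sum_i\mathbb E_{q_i}[S(\cdot,y_i)]$. Up to a term free of $\theta$, the function (2) equals $\mathrm{Pen}(\theta)+\psi(\theta)-\langle\hat s,\phi(\theta)\rangle$. It is therefore minimized by

$$\textsf{M-step:}\qquad\bar\theta(\hat s):=\operatorname*{argmin}_{\theta\in\Theta}\ \big\{\mathrm{Pen}(\theta)+\psi(\theta)-\langle\hat s,\phi(\theta)\rangle\big\}.$$

The iEM method sets $q_i\leftarrow p_i^\theta$, which makes one divergence in (2) vanish. Monotonicity only requires that this divergence does not increase. We use that freedom to move $q_i$ to the other side of the posterior.

For densities $q\ll p$, define the *reflection* of $q$ through $p$ as the probability density

$$\mathrm{Ref}(q\,|\,p)(z)\ \propto\ \begin{cases}2p(z)-q(z)&\text{if }q(z)\le p(z),\\ p(z)^2/q(z)&\text{if }q(z)>p(z).\end{cases}\tag{3}$$

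We also list every observation twice, which leaves (1) unchanged. There are $N=2n$ memory slots $j=0,\dots,N-1$, attached to the observations

$$\big(i(0),\dots,i(N-1)\big)=(1,2,\dots,n,\ n,\dots,2,1).$$

A *sweep* visits each slot once, so it costs two passes over the data.

> **Algorithm 1: orEM.**
>
> **Input:** $\theta^{\rm init}$ and numbers $a_t\ge1$. Set $\beta_t=(a_t-1)/(a_t+1)$.
>
> **Initialize** $q_j=p_{i(j)}^{\theta^{\rm init}}$ for all slots, and $\hat s^{(0)}=n^{-1}\sum_i\bar s_i(\theta^{\rm init})$.
>
> **For** $k=0,1,2,\dots$, with $t=\lfloor k/N\rfloor$ and $j=k\bmod N$:
>
> 1. Compute $\hat\theta^{(k)}=\bar\theta(\hat s^{(k)})$ and $p=p_{i(j)}^{\hat\theta^{(k)}}$.
> 2. Replace $q_j$ by $(1-\beta_t)\,p+\beta_t\,\mathrm{Ref}(q_j\,|\,p)$.
> 3. Update the one changed term of $\hat s^{(k+1)}=N^{-1}\sum_l\mathbb E_{q_l}[S(\cdot,y_{i(l)})]$.

The choice $a_t=1$ gives cyclic iEM on the doubled data. When $\mathsf Z$ is finite, step 2 costs $O(|\mathsf Z|)$ operations and the memory holds $2n|\mathsf Z|$ numbers. For other latent spaces (3) may be intractable. Theorems 1 and 2 hold for any substitute that satisfies Lemma 1 below.

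### 2.1 Example: Gaussian Mixture Model

Take $M$ components with unit variance, weights $\omega_m$ and means $\mu_m$. Use the penalty $\frac\delta2\sum_m\mu_m^2-\delta'\sum_m\log\omega_m$, with $\delta,\delta'>0$. Each slot stores a vector of $M$ responsibilities. Let $s^{(1)}_m$ and $s_m^{(2)}$ be the averages over slots of $q_j(m)$ and $q_j(m)y_{i(j)}$. The M-step is

$$\omega_m=\frac{s_m^{(1)}+\delta'}{1+M\delta'},\qquad\mu_m=\frac{s_m^{(2)}}{s_m^{(1)}+\delta}.\tag{4}$$

Step 2 always returns a probability vector. Hence $s^{(1)}$ stays in the simplex and no projection is needed.

## 3 Global Convergence and Optimality of orEM

Let $\mathsf S$ be the set of averages $n^{-1}\sum_is_i$, where $s_i$ lies in the closed convex hull of $S(\mathsf Z,y_i)$. This convex set contains all the iterates. We assume the following.

**H1.** For all $i,z,z'$, we have $\|S(z,y_i)-S(z',y_i)\|\le R$.

**H2.** On a neighbourhood of $\mathsf S$, the M-step has a unique solution and $s\mapsto\phi(\bar\theta(s))$ is continuously differentiable. On $\mathsf S$, its Jacobian $B(s)$ satisfies $\|B(s)\|\le\upsilon$ and is $L_B$-Lipschitz.

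These correspond to H1, H4 and H5 of Karimi et al. (2019), restricted to attainable statistics and without a lower bound on $B$. By (4), with $s_M^{(1)}=1-\sum_{m<M}s_m^{(1)}$, they hold for the mixture of Section 2.1. The constants there depend only on $M,\delta,\delta'$ and $\max_i|y_i|$.

Define

$$V(s):=\overline{\mathcal L}(\bar\theta(s)),\qquad u_i(s):=\bar s_i(\bar\theta(s)),\qquad h(s):=\frac1n\sum_{i=1}^nu_i(s)-s .$$

Thus $h(s)$ is the step that bEM takes from $s$. The matrix $B(s)$ is symmetric positive semidefinite, and $\nabla V=-Bh$ (Appendix A). Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $R,\upsilon,L_B$. In particular, they do not depend on $n$, $d$, the $a_t$ or the order of the data. All proofs are in the appendix.

### 3.1 orEM as a Monotone Momentum Method

The reflection does not increase the divergence, and it reverses the mean up to a second-order error.

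**Lemma 1.** *Let $q'=\mathrm{Ref}(q\,|\,p)$. Then $\mathrm{KL}(q'\|p)\le\mathrm{KL}(q\|p)$. Under H1, with $S=S(\cdot,y_i)$, we also have*

$$\|\mathbb E_{q'}S+\mathbb E_qS-2\,\mathbb E_pS\|\le4R\,\mathrm{KL}(q\|p).$$

Let $F^{(k)}$ be the free energy of the doubled data after step 1 of iteration $k$. Let $e_k=\mathrm{KL}(q_j\|p)$ be the divergence just before step 2. By Lemma 1 and convexity, step 2 reduces this divergence to at most $\beta_te_k$. The M-step can only lower the free energy, so

$$V(\hat s^{(k+1)})\le F^{(k+1)}\le F^{(k)}-(1-\beta_t)\,e_k/N,\qquad F^{(0)}\le\overline{\mathcal L}(\theta^{\rm init}).\tag{5}$$

This uses neither boundedness nor smoothness.

For sweep $t$, put

$$x_t=\hat s^{(tN)},\qquad m_t=\frac{x_t+x_{t+1}}2,\qquad F_t=F^{(tN)},\qquad E_t=\frac1N\sum_{j=0}^{N-1}e_{tN+j}.$$

Since $1-\beta_t\ge1/a_t$, inequality (5) gives

$$E_t\le a_t\,(F_t-F_{t+1}).\tag{6}$$

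The next lemma is the core of the analysis.

**Lemma 2.** *Assume H1 and H2. There are vectors $P_t$ such that, for every $t\ge0$,*

$$h(m_t)=P_{t+1}-P_t+\frac{x_{t+1}-x_t}{2a_t}+O\Big(E_t+\frac{\sqrt{E_t}}n\Big).\tag{7}$$

*Moreover, $\|P_t\|$, $\|P_{t+1}\|$ and $\|x_{t+1}-x_t\|$ are $O(\sqrt{E_t})$. Both $F_t-V(x_t)$ and $F_{t+1}-V(x_{t+1})$ are $O(E_t)$.*

Equation (7) is a law of motion with force $h$, momentum $P_t$ and friction $1/(2a_t)$. The majorization gap $F-V$ acts as kinetic energy. The iEM method discards this energy at each visit, while orEM keeps most of it.

The symmetric sweep is what makes $P_t$ small. It turns $P_t$ into a weighted difference between the forward and backward memories, which approximate the same posteriors.

### 3.2 Global Rates

We first make no convexity assumption. For a block of $2b$ sweeps $t_0\le t<t_0+2b$, define the weights

$$w_t=\min\{t-t_0,\ t_0+2b-t\}/b^2,\tag{8}$$

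which sum to one.

**Theorem 1.** *Assume H1 and H2, and let $\Delta=\overline{\mathcal L}(\theta^{\rm init})-V^\star$. Run $T$ sweeps with $a_t=a\in\{1,\dots,n\}$, where $T$ is a multiple of $2a$. Split the sweeps into consecutive blocks of length $2a$. On the block with the smallest $\sum_tE_t$, set $\tilde s=\sum_tw_tm_t$. Then*

$$\upsilon^{-2}\|\nabla V(\tilde s)\|^2\le\|h(\tilde s)\|^2\le C\Big(\frac{\Delta}{aT}+\frac{a^6\Delta^2}{T^2}\Big).$$

*For $\epsilon\le1$, the choice $a=\min\{n,\lceil\epsilon^{-1/8}\rceil\}$ gives $\|\nabla V(\tilde s)\|^2\le\epsilon$ within*

$$O\big(n\Delta\epsilon^{-7/8}+\Delta\epsilon^{-1}+n\epsilon^{-1/8}\big)\quad\text{iterations.}$$

The gain becomes quadratic under the following condition.

**H3.** There are a number $V^\circ$ and a vector field $\zeta$ on $\{s\in\mathsf S:V(s)\le\overline{\mathcal L}(\theta^{\rm init})\}$ such that, on this set,

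$$\langle h(s),\zeta(s)\rangle\ge V(s)-V^\circ .$$

The field is $L_\zeta$-Lipschitz and satisfies $\|\zeta\|\le D\le L_\zeta$.

If $V$ is convex, or only star-convex about a minimizer $s^\star$, then H3 holds with $V^\circ=V^\star$ and $\zeta(s)=B(s)(s^\star-s)$.

**Theorem 2.** *Assume H1–H3, and let $\Delta=(\overline{\mathcal L}(\theta^{\rm init})-V^\circ)_+$. There are $\nu_0,C>0$, depending only on $R,\upsilon,L_B,L_\zeta$, with the following property. If $a_t=\min\{1+\nu t,\,n\}$ and $0<\nu\le\nu_0$, then for every $T\ge1$,*

$$V(x_T)-V^\circ\le F_T-V^\circ\le C\Big(D^2+\frac\Delta\nu\Big)\Big(\frac1{\nu T^2}+\frac1{nT}\Big).$$

For fixed $D$, $\Delta$ and $\nu$, the last iterate therefore has error $\epsilon$ after $O(n/\sqrt\epsilon+1/\epsilon)$ iterations.

### 3.3 Local Rate

Near a fixed point, the constants can be made explicit and independent of the parameterization. Let $h(s^\star)=0$ and $B=B(s^\star)$. Let $J_i$ be the posterior covariance of $S(\cdot,y_i)$ at $\bar\theta(s^\star)$, and let $J=n^{-1}\sum_iJ_i$.

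The largest eigenvalue $\rho$ of $JB$ is the fraction of missing information. It is the local rate of bEM. Assume $\rho<1$ and put $\kappa=1/(1-\rho)$. Let $\lambda_i$ be the largest eigenvalue of $J_iB$, and set

$$\lambda_{\max}=\max_i\lambda_i,\qquad\ell=\min\Big\{\lceil\log_2(2n)\rceil,\ \frac2n\sum_i\lambda_i\Big\}.$$

**Theorem 3.** *Assume H2 and that $\mathsf Z$ is finite. Let $a_t=a\ge1$. There is $\hat\rho<1$ with*

$$\frac1{1-\hat\rho^{\,2}}\le\frac\kappa{4a}+\frac{(1+\ell^2)\,a}4+\frac{\lambda_{\max}\kappa}{8n}+\frac12\tag{9}$$

*such that $\limsup_t\|x_t-s^\star\|^{1/t}\le\hat\rho$ whenever the initial posteriors are close enough to those at $\bar\theta(s^\star)$.*

For bEM, the corresponding quantity is $1/(1-\rho^2)\ge\kappa/2$. If $\kappa\ge1+\ell^2$, the choice $a=\sqrt{\kappa/(1+\ell^2)}$ makes the first two terms of (9) sum to $\frac12\sqrt{(1+\ell^2)\kappa}$. Under H1 we have $\lambda_i\le R^2\upsilon/4$. Each halving of the error then costs $O(n\sqrt\kappa+\kappa)$ iterations asymptotically.

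### 3.4 A Speed Limit for Monotone Methods

Assume $n\ge R^2\upsilon$. A *monotone incremental method* is any procedure with the following three properties.

1. It starts from $q_i=p_i^{\theta^{\rm init}}$.
2. Each iteration replaces at most $n/(R^2\upsilon)$ of the $q_i$ by arbitrary densities and then performs the M-step.
3. The free energy (2) after each iteration is at most $\overline{\mathcal L}(\theta^{\rm init})$.

We count only the replacements, which we call *updates*. The method may use any order and unlimited side computation, and it may know the solution. The class contains iEM and its mini-batch versions up to the stated batch size. It also contains orEM: averaging the two slots of each observation preserves $\hat s$ and does not increase the free energy.

**Theorem 4.** *Assume H1 and H2, and let $\overline{\mathcal L}(\theta^{\rm init})\le V^\star+\Delta$. After iterations totalling $K$ updates, the statistic $\hat s$ of any monotone incremental method satisfies*

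$$\|\hat s-\hat s^{(0)}\|\le4\sqrt{\Delta/\upsilon}\,\Big(1+R^2\upsilon\,\frac Kn\Big).$$

A monotone method thus travels at most $O(\sqrt\Delta)$ per pass. The next result shows that orEM attains this limit. The *gap* of a parameter $\theta$ is $\overline{\mathcal L}(\theta)-V^\star$.

**Corollary 1.** *Assume H1 and H2.*

*(a) Let $V$ be convex and $B\succeq\upsilon_{\min}I\succ0$ on $\mathsf S$. For $\Delta>0$, put*

$$\mathsf S_\Delta=\{s\in\mathsf S:V(s)\le V^\star+\Delta\},\qquad\tau=\frac1\Delta\max_{s\in\mathsf S_\Delta}\operatorname{dist}(s,\mathsf S_{\Delta/4})^2 .$$

*From every initialization with gap at most $\Delta$, orEM with the schedule of Theorem 2 and $\nu=\nu_0$ reaches gap $\Delta/2$ within $C(n+n\sqrt\tau+\tau)$ updates. From some such initialization, every monotone incremental method needs at least $n(\sqrt\tau/C-C)$ updates to reach gap $\Delta/4$. Here $C$ may also depend on $\upsilon_{\min}$.*

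*(b) Let $s^\star$ be a fixed point with $V(s^\star)=V^\star$ and $0<\rho<1$. There are initializations $\bar\theta(s)$, with $s$ arbitrarily close to $s^\star$, from which every monotone incremental method needs at least*

$$\frac n{R^2\upsilon}\Big(\frac{\rho\sqrt\kappa}6-1\Big)$$

*updates to halve $\|\hat s-s^\star\|$.*

The upper and lower bounds have the same order whenever $\tau$, respectively $\kappa$, lies between a large constant and $n^2$.

**Comparing bEM, iEM, orEM and variance reduced methods.** The table counts single-observation updates.

| Task | Previous bound for bEM or iEM | orEM | Limit for monotone methods |
|---|---|---|---|
| $\epsilon$-stationarity | $n/\epsilon$ | $n\epsilon^{-7/8}+1/\epsilon$ | not determined |
| Gap $\epsilon$, convex case | $n/\epsilon$ | $n/\sqrt\epsilon+1/\epsilon$ | matched at each scale by Corollary 1(a) |
| Halving the local error | $n\kappa$ | $n\sqrt\kappa+\kappa$ | $n\sqrt\kappa$ |

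In Theorem 1, the coefficient of $1/\epsilon$ does not depend on $n$. It is $n$ for iEM, $n^{2/3}$ for fiEM and $\sqrt n$ for SPIDER-EM. This is consistent with the $\sqrt n/\epsilon$ lower bound for smooth finite sums (Peng et al., 2026), because H1 and H2 also give $h$ a Lipschitz Jacobian.

The exponent $7/8$ is the optimal one for first-order methods on general functions with a Lipschitz Hessian (Zhang et al., 2026). We make no optimality claim for Theorem 1 itself. Its full bound improves on SPIDER-EM only for $\epsilon\lesssim n^{-4}$, and generic randomized methods for such functions have a better dependence on $n$ (Agarwal et al., 2017). Theorem 4 explains why the dependence on $n$ is a weak point of monotone methods: their progress is limited per pass, however large $n$ is.

## 4 A Worked Example

Consider the mixture $\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$, with no penalty and with data $y_i\in\{-1,1\}$. This is a simple case of the singular regime in which EM is known to be slow (Dwivedi et al., 2020). Here $S(z,y)=zy$ for $z=\pm1$, and

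$$\bar\theta(s)=s,\quad R=2,\quad\upsilon=1,\quad h(s)=\tanh s-s,\quad V(s)-V^\star=\tfrac12s^2-\log\cosh s .$$

The function $V$ is convex, and $s^4/20\le V(s)-V^\star\le s^4/12$ on $[-1,1]$. Start at $\theta^{\rm init}=r\in(0,1]$, so that $\hat s^{(0)}=\tanh r\ge3r/4$. Suppose $n\ge4/r$. We count the updates needed to reach $|\theta|\le r/2$.

- **bEM** moves by at most $r^3/3$ per pass. It needs $\Omega(n/r^2)$ updates.
- **iEM** with uniform sampling has non-increasing iterates in $[0,r]$, and the conditional mean of each increment is $h(\hat s^{(k)})/n$. Hence $\mathbb E[\hat s^{(0)}-\hat s^{(k)}]\le kr^3/(3n)$. By Markov's inequality, success with probability $1/2$ requires $k\ge3n/(8r^2)$.
- **orEM** needs $O(n/r)$ updates, by Theorem 2 with $\zeta(s)=-s$ and $D=r$.
- **Every monotone incremental method** needs at least $\frac n4\big(\frac1{5r}-1\big)$ updates, by Theorem 4 with $\Delta=r^4/12$.

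As $r\to0$, orEM therefore uses the square root of the number of passes of bEM or iEM, up to constants, and this order is optimal.

## 5 Conclusion

Monotonicity does not confine incremental EM to the speed of batch EM. Reflecting the stored posteriors along a symmetric sweep turns the majorization gap into momentum. This gives accelerated global and local rates for every order of the data. The same gap limits how far any monotone incremental method can move in a pass, so the square-root gain is the best possible. The optimal non-convex rate remains open, as does a tractable reflection for large structured latent spaces.

## A Preliminaries and Proof of Lemma 1

Let $\Lambda_i(\eta)=\log\int f_0(z,y_i)e^{\langle S(z,y_i),\eta\rangle}\mu(dz)$, which is finite on $\mathbb R^d$ by H1. Its second and third derivatives are centred moments of $S$. Their norms are therefore at most $R^2/4$ and $R^3/4$.

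Put $\eta(s)=\phi(\bar\theta(s))$, so that $u_i=\nabla\Lambda_i\circ\eta$. The Jacobian of $u_i$ is $A_i(s)=\nabla^2\Lambda_i(\eta(s))B(s)$. On $\mathsf S$ it satisfies

$$\|A_i(s)\|\le\frac{R^2\upsilon}4,\qquad\|A_i(s)-A_i(s')\|\le\frac{R^3\upsilon^2+R^2L_B}4\,\|s-s'\|.\tag{10}$$

The function $\Gamma(s)=\sup_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)-\mathrm{Pen}(\theta)\}$ is convex. Near $\mathsf S$ it has the continuous subgradient $\eta(s)$. Hence $\nabla\Gamma=\eta$ and $B=\nabla^2\Gamma\succeq0$. Differentiating

$$V(s)=\langle s,\eta(s)\rangle-\Gamma(s)-\frac1n\sum_i\Lambda_i(\eta(s))$$

gives $\nabla V=-Bh$. A bEM step from any $\theta$ lands in $\bar\theta(\mathsf S)$ without increasing $\overline{\mathcal L}$, so $V^\star=\min_{\mathsf S}V$.

Finally, H1 and Pinsker's inequality give

$$\|\mathbb E_qS-\mathbb E_pS\|\le R\sqrt{\mathrm{KL}(q\|p)/2}.\tag{11}$$

**Proof of Lemma 1.** Let $\varphi(x)=x\log x-x+1$, so that $\mathrm{KL}(q\|p)=\int p\,\varphi(q/p)$. We use three elementary inequalities:

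- $\varphi(1+x)\le\varphi(1-x)$ for $0\le x\le1$. The difference of the two sides has derivative $-\log(1-x^2)\ge0$.
- $\varphi(1/x)\le\varphi(x)$ for $x\ge1$. The difference has derivative $(1-x^{-2})\log x\ge0$.
- $(x-1)^2/x\le2\varphi(x)$ for $x\ge1$, because $\varphi''\ge1/x$ on $[1,x]$.

Let $\tilde q$ be the right side of (3). Then $\tilde q=2p-q+g$, where $g=(q-p)_+^2/q\ge0$. Its mass is $Z=1+\int g$. The third inequality gives $0\le Z-1\le2\,\mathrm{KL}(q\|p)$. The first two give $\int p\,\varphi(\tilde q/p)\le\mathrm{KL}(q\|p)$. Since $Z\ge1$ and $1-1/Z\le\log Z$,

$$\mathrm{KL}(q'\|p)=\frac1Z\int p\,\varphi(\tilde q/p)+1-\frac1Z-\log Z\le\mathrm{KL}(q\|p).$$

For the second claim, let $S_c=S-\mathbb E_pS$, so that $\|S_c\|\le R$. Then

$$\mathbb E_{q'}S_c+\mathbb E_qS_c=\frac1Z\Big((Z-1)\,\mathbb E_qS_c+\int S_c\,g\Big).$$

The norm of this vector is at most $2R(Z-1)\le4R\,\mathrm{KL}(q\|p)$. ∎

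## B Proof of Lemma 2

Fix a sweep $t$ and abbreviate $E=E_t$, $m=m_t$, $a=a_t$ and $\beta=\beta_t$. Within this proof, write $u_j,A_j$ for $u_{i(j)},A_{i(j)}$, and write $s_j=\hat s^{(tN+j)}$ and $e_j=e_{tN+j}$.

Let $\sigma_j^t$ be the mean of $S$ under slot $j$ at the start of sweep $t$. Put $d_j=\sigma_j^{t+1}-\sigma_j^t$. Then

$$x_t=\frac1N\sum_j\sigma_j^t,\qquad s_j=x_t+\frac1N\sum_{l<j}d_l .$$

**Step 1: size of the movement.** The old and new contents of slot $j$ both have divergence at most $e_j$ from the posterior at $\bar\theta(s_j)$. By (11), both $\sigma_j^t$ and $\sigma_j^{t+1}$ lie within $R\sqrt{e_j/2}$ of $u_j(s_j)$. By Cauchy–Schwarz,

$$\frac1N\sum_j\|d_j\|\le R\sqrt{2E}.\tag{12}$$

Hence $x_t$, $x_{t+1}$, $m$ and all the $s_j$ lie within $R\sqrt{2E}$ of each other. With (10), this gives

$$\frac1N\sum_j\|\sigma_j^{t'}-u_j(m)\|=O(\sqrt E)\qquad\text{for }t'\in\{t,t+1\}.\tag{13}$$

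**Step 2: summing over the sweep.** By Lemma 1,

$$\sigma_j^{t+1}+\beta\sigma_j^t=(1+\beta)\,u_j(s_j)+O(e_j).$$

Divide by $1+\beta$ and use $(1-\beta)/(1+\beta)=1/a$:

$$\frac{\sigma_j^t+\sigma_j^{t+1}}2+\frac{d_j}{2a}=u_j(s_j)+O(e_j).$$

Average over $j$, and expand $u_j$ at $m$ using (10) and Step 1. The result is

$$h(m)=\frac{x_{t+1}-x_t}{2a}+\frac1N\sum_jA_j(m)(m-s_j)+O(E).$$

We have

$$m-s_j=\frac1{2N}\Big(d_j+\sum_l\operatorname{sgn}(l-j)\,d_l\Big).$$

By (12), the terms $d_j/(2N)$ contribute $O(\sqrt E/n)$ in total. For the remaining terms, define

$$G_l(s)=\frac1{2N}\sum_j\operatorname{sgn}(l-j)A_j(s),\qquad\mathcal P_{t'}(s)=\frac1N\sum_lG_l(s)\,\sigma_l^{t'} .$$

Then

$$h(m)=\frac{x_{t+1}-x_t}{2a}+\mathcal P_{t+1}(m)-\mathcal P_t(m)+O\big(E+\sqrt E/n\big).\tag{14}$$

**Step 3: symmetry.** Slots $l$ and $N-1-l$ belong to the same observation. Therefore $u_{N-1-l}=u_l$ and $G_{N-1-l}=-G_l$. It follows that $\sum_lG_l(s)u_l(m)=0$, and so

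$$\mathcal P_{t'}(s)=\frac1N\sum_lG_l(s)\big(\sigma_l^{t'}-u_l(m)\big).$$

By (10), each $G_l$ is bounded and Lipschitz on $\mathsf S$. By (13), for $t'\in\{t,t+1\}$ the map $\mathcal P_{t'}$ has supremum norm and Lipschitz constant $O(\sqrt E)$.

Define $P_{t'}=\mathcal P_{t'}(x_{t'})$ for every $t'$. For $t'\in\{t,t+1\}$ we obtain $P_{t'}=O(\sqrt E)$ and $\mathcal P_{t'}(m)=P_{t'}+O(E)$. Substituting into (14) proves (7).

**Step 4: the majorization gap.** Let $p_\eta$ be the posterior of observation $i$ at natural parameter $\eta$. For any $q$,

$$\begin{aligned}\mathrm{KL}(q\|p_{\eta'})&=\mathrm{KL}(q\|p_\eta)+\Lambda_i(\eta')-\Lambda_i(\eta)-\langle\mathbb E_qS,\eta'-\eta\rangle\\&\le\mathrm{KL}(q\|p_\eta)+R\sqrt{\mathrm{KL}(q\|p_\eta)/2}\;\|\eta'-\eta\|+\frac{R^2}8\|\eta'-\eta\|^2 .\end{aligned}$$

Apply this to the content of slot $j$ at the start of sweep $t'\in\{t,t+1\}$, with $\eta=\eta(s_j)$ and $\eta'=\eta(x_{t'})$. By Step 1 the right side is $O(e_j+E)$. Averaging over $j$ gives $F_{t'}-V(x_{t'})=O(E)$. ∎

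## C Proof of Theorem 1

Consider any block of $2b$ sweeps with the weights (8), and let $\mathcal E=\sum_tE_t$ over the block. Since $w_t\le1/b$ and $\sum_tw_t=1$,

$$\sum_tw_tE_t\le\mathcal E/b,\qquad\sum_tw_t\sqrt{E_t}\le\sqrt{\mathcal E/b}.\tag{15}$$

The weights vanish at $t_0$ and at $t_0+2b$, and consecutive weights differ by $b^{-2}$. If a sequence satisfies $\|Y_{t+1}\|\le c\sqrt{E_t}$, summation by parts therefore gives

$$\Big\|\sum_tw_t(Y_{t+1}-Y_t)\Big\|\le\frac c{b^2}\sum_t\sqrt{E_t}\le\frac{c\sqrt{2\mathcal E}}{b^{3/2}}.\tag{16}$$

Now take $b=a$. By (6), $\sum_{t<T}E_t\le a\Delta$. There are $T/(2a)$ blocks, so the selected one has $\mathcal E\le2a^2\Delta/T$. Average (7) over this block. Using (15), (16) and $a\le n$, we get

$$\Big\|\sum_tw_th(m_t)\Big\|\le C\Big(\frac{\sqrt{\mathcal E}}{a^{3/2}}+\frac{\mathcal E}a\Big).$$

The points $m_t$ of the block lie within $C\sum_t\sqrt{E_t}\le C\sqrt{2a\mathcal E}$ of their weighted mean $\tilde s$. Expand $h$ at $\tilde s$. The linear terms average to zero, so (10) gives

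$$\Big\|h(\tilde s)-\sum_tw_th(m_t)\Big\|\le Ca\mathcal E .$$

Combining these bounds,

$$\|h(\tilde s)\|\le C\Big(\sqrt{\frac\Delta{aT}}+\frac{a^3\Delta}T\Big).$$

Together with $\nabla V=-Bh$, this proves the first claim.

For accuracy $\epsilon$, it suffices to take for $T$ the first positive multiple of $2a$ above $C\Delta\big(1/(a\epsilon)+a^3/\sqrt\epsilon\big)$. With the stated $a$, this gives

$$T=O\big(\Delta\epsilon^{-7/8}+\Delta/(n\epsilon)+\epsilon^{-1/8}\big).$$

Each sweep has $2n$ iterations. ∎

## D Proof of Theorem 2

In this section constants may depend on $L_\zeta$. By (5), every $x_t$ lies in the domain of $\zeta$. Put

$$\zeta_t=\zeta(x_t),\qquad\bar\zeta_t=\frac{\zeta_t+\zeta_{t+1}}2,\qquad h_t=h(x_t),\qquad I_t=\langle P_t,\zeta_t\rangle .$$

**Step 1: one sweep.** By (10) and Lemma 2, $h(m_t)=(h_t+h_{t+1})/2+O(E_t)$. Also, $h_{t+1}-h_t$ and $\zeta_{t+1}-\zeta_t$ are $O(\sqrt{E_t})$. Hence

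$$\langle h(m_t),\bar\zeta_t\rangle=\tfrac12\langle h_t,\zeta_t\rangle+\tfrac12\langle h_{t+1},\zeta_{t+1}\rangle+O(E_t)\ \ge\ F_{t+1}-V^\circ-CE_t .$$

The inequality uses H3, the last claim of Lemma 2, and $F_t\ge F_{t+1}$. On the other hand,

$$\langle P_{t+1}-P_t,\bar\zeta_t\rangle=I_{t+1}-I_t-\tfrac12\langle P_t+P_{t+1},\zeta_{t+1}-\zeta_t\rangle=I_{t+1}-I_t+O(E_t).$$

Take the inner product of (7) with $\bar\zeta_t$, and use $a_t\le n$. This gives

$$F_{t+1}-V^\circ\le I_{t+1}-I_t+CE_t+\frac{CD\sqrt{E_t}}{a_t},\qquad|I_{t+1}|\le CD\sqrt{E_t}.\tag{17}$$

**Step 2: one block.** Let $g_T=(F_T-V^\circ)_+$, which is non-increasing and at most $\Delta$. Suppose $\nu\le1/4$. Let $T=2b\ge1/\nu$ be even and set $a=a_T$. Then $a\le4\nu b\le b$, and $a\le a_t\le2a$ for $T\le t<2T$.

If $g_{2T}>0$, then (6) shows that this block has $\mathcal E\le2ag_T$. Average (17) with the weights (8), and apply (15) and (16):

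$$g_{2T}\le C\Big(\frac{a\,g_T}b+D\sqrt{\frac{g_T}{ab}}\Big)\le\Big(\frac1{16}+C_1\frac ab\Big)g_T+\frac{C_1D^2}{ab}.$$

Here $C_1\ge1$ does not depend on $\nu$. The bound is trivial if $g_{2T}=0$. Set $\nu_0=1/(64C_1)$. For $\nu\le\nu_0$ we obtain

$$g_{2T}\le\frac{g_T}8+\frac{2C_1D^2}{a_TT}.$$

**Step 3: induction.** Let $U_T=a_TTg_T$. Since $a_{2T}\le2a_T$, Step 2 gives $U_{2T}\le U_T/2+8C_1D^2$.

Let $T_0$ be the first power of two that is at least $1/\nu$. For $T\le T_0$ we have $T\le2/\nu$ and $a_T\le3$, so $U_T\le6\Delta/\nu$. By induction,

$$U_T\le\max\{6\Delta/\nu,\ 16C_1D^2\}$$

at every power of two. Since $g_T$ is non-increasing, four times this bound holds for all $T$. The theorem follows from $1/a_T\le1/(\nu T)+1/n$. ∎

## E Proof of Theorem 3

We use Ostrowski's theorem (Ortega and Rheinboldt, 1970, §10.1). It states that if a map is differentiable at a fixed point, with derivative of spectral radius $\hat\rho<1$, then nearby orbits converge to that point with root rate at most $\hat\rho$. It remains to bound the spectral radius for one sweep.

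**Step 1: linearization.** Let $p_j$ be the posterior of slot $j$ at $\bar\theta(s^\star)$. We restrict it to its support, which does not depend on $\theta$. Use the coordinates $v_j=(q_j-p_j)/\sqrt{Np_j}$. Let $X_j$ be the matrix with rows

$$\sqrt{p_j(z)/N}\,\big(S(z,y_{i(j)})-\mathbb E_{p_j}S\big)^\top,$$

and stack these matrices into $X$. Then $\hat s-s^\star=X^\top v$ and $X^\top X=J$.

To first order, the current posterior of slot $j$ has coordinates $X_jBX^\top v$, and $\mathrm{Ref}(q\,|\,p)=2p-q$. The linearized update is thus

$$v_j\leftarrow(1+\beta)(Qv)_j-\beta v_j,\qquad Q:=XBX^\top .$$

We have $0\preceq Q\preceq\rho I$ and $\|Q_{jj}\|=\lambda_{i(j)}/N$.

Write $Q=L+Q_0+L^\top$, where $Q_0$ is block diagonal and $L$ is strictly block lower triangular. A sweep $v\mapsto v'$ satisfies

$$v'+\beta v=(1+\beta)\big(Lv'+(Q_0+L^\top)v\big).$$

Equivalently,

$$(I-Q)\frac{v'+v}2=(\Omega-W)(v'-v),\qquad\Omega=\frac{L-L^\top}2,\quad W=\frac I{2a}+\frac{Q_0}2.\tag{18}$$

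**Step 2: the antisymmetric part.** Reversing the order of the slots fixes $X$ and changes $\Omega$ into $-\Omega$. Hence $X^\top\Omega X=0$, and so $Q\Omega Q=0$.

We next show that $\|\Omega\|\le\ell/4$. Since $\|Q_{jl}\|^2\le\|Q_{jj}\|\|Q_{ll}\|$,

$$\|\Omega\|\le\frac12\Big(\sum_{j,l}\|Q_{jl}\|^2\Big)^{1/2}\le\frac1{2n}\sum_i\lambda_i .$$

For the logarithmic bound, group the pairs $j\ne l$ by the length of the smallest dyadic interval containing both. This splits $2\Omega$ into $\lceil\log_2N\rceil$ block diagonal matrices. Their blocks have the form

$$\begin{pmatrix}0&-Y^\top\\Y&0\end{pmatrix},$$

where $Y$ is an off-diagonal submatrix of $Q$. It is then also a submatrix of $Q-I/2$, so $\|Y\|\le1/2$. Therefore $\|\Omega\|\le\lceil\log_2N\rceil/4$.

**Step 3: eigenvalues.** Let $v'=\xi v$, where $v$ is a complex unit vector. Define real numbers $\alpha,\gamma,\omega$ by

$$\alpha=v^*(I-Q)v,\qquad\gamma=v^*Wv,\qquad\mathrm i\,\omega=v^*\Omega v .$$

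They satisfy

$$\frac1\kappa\le\alpha\le1,\qquad\frac1{2a}\le\gamma\le\frac1{2a}+\frac{\lambda_{\max}}{4n}.$$

Because $Q\Omega Q=0$,

$$v^*\Omega v=(Qv)^*\Omega(I-Q)v+\big((I-Q)v\big)^*\Omega v .$$

Since $\|(I-Q)v\|^2\le\alpha$, this yields $|\omega|\le2\|\Omega\|\sqrt\alpha\le\ell\sqrt\alpha/2$.

Multiplying (18) by $v^*$ gives $\alpha(\xi+1)/2=(\mathrm i\omega-\gamma)(\xi-1)$. Hence

$$|\xi|^2=\frac{(\gamma-\alpha/2)^2+\omega^2}{(\gamma+\alpha/2)^2+\omega^2}<1,$$

and

$$\frac1{1-|\xi|^2}=\frac\gamma{2\alpha}+\frac12+\frac\alpha{8\gamma}+\frac{\omega^2}{2\gamma\alpha}\le\frac{\gamma\kappa}2+\frac12+\frac{1+\ell^2}{8\gamma}.$$

Inserting the two bounds on $\gamma$ proves (9). ∎

## F Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Consider the state after any iteration, or the initial state followed by an M-step. It has $F\le V^\star+\Delta$ and $V(\hat s)\ge V^\star$. Therefore

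$$\frac1n\sum_i\mathrm{KL}\big(q_i\,\|\,p_i^{\bar\theta(\hat s)}\big)\le\Delta.\tag{19}$$

Take two such states, with statistics $s,s'$ and stored means $\sigma_i,\sigma_i'$. Suppose they differ only on a set $\mathcal I$ of at most $cn$ observations, where $c=2/(R^2\upsilon)$. Then

$$\|s'-s\|\le\frac1n\sum_{i\in\mathcal I}\Big(\|\sigma_i'-u_i(s')\|+\|u_i(s')-u_i(s)\|+\|u_i(s)-\sigma_i\|\Big).$$

By (11), Cauchy–Schwarz and (19), the first and third terms each contribute at most $R\sqrt{c\Delta/2}=\sqrt{\Delta/\upsilon}$. By (10), the middle term contributes at most $\|s'-s\|/2$. Hence

$$\|s'-s\|\le4\sqrt{\Delta/\upsilon}.$$

Split the iterations into consecutive groups, closing each group as soon as it contains at least $cn/2$ updates. Every group then contains at most $cn$ updates, and there are at most $1+R^2\upsilon K/n$ groups. The triangle inequality completes the proof. ∎

**Proof of Corollary 1(a).** Let $\pi$ be the Euclidean projection onto the convex set $\mathsf S_{\Delta/4}$. Set $V^\circ=V^\star+\Delta/4$ and $\zeta(s)=B(s)(\pi(s)-s)$. By convexity,

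$$\langle h(s),\zeta(s)\rangle=\langle\nabla V(s),s-\pi(s)\rangle\ge V(s)-V^\circ .$$

The map $\pi-\mathrm{id}$ is 1-Lipschitz, and $\mathsf S$ has diameter at most $R$. So H3 holds with $D=\upsilon\sqrt{\tau\Delta}$ and $L_\zeta=\upsilon+L_BR+\upsilon R$. Theorem 2 with $\nu=\nu_0$ gives

$$V(x_T)-V^\circ\le C\Delta(1+\tau)\Big(\frac1{T^2}+\frac1{nT}\Big).$$

This is at most $\Delta/4$ for some $T=O(1+\sqrt\tau+\tau/n)$, which proves the upper bound.

For the lower bound, let $s$ attain the maximum in the definition of $\tau$, and take $\theta^{\rm init}=\bar\theta(s)$. Then $\hat s^{(0)}=s+h(s)$. The first M-step lowers the free energy from $V(s)$ by

$$\Gamma(\hat s^{(0)})-\Gamma(s)-\langle\nabla\Gamma(s),h(s)\rangle\ge\tfrac12\upsilon_{\min}\|h(s)\|^2 .$$

This decrease is at most $\Delta$. It follows that

$$\operatorname{dist}(\hat s^{(0)},\mathsf S_{\Delta/4})\ge\sqrt\Delta\,\big(\sqrt\tau-\sqrt{2/\upsilon_{\min}}\big).$$

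Theorem 4 now gives the claim. ∎

**Proof of Corollary 1(b).** Let $v$ be a real unit vector with $JBv=\rho v$, and take $\theta^{\rm init}=\bar\theta(s^\star+rv)$. As $r\downarrow0$, we have $h(s^\star+rv)=-rv/\kappa+o(r)$. Using $\nabla V=-Bh$,

$$\|\hat s^{(0)}-s^\star\|=\rho r+o(r),\qquad\overline{\mathcal L}(\theta^{\rm init})-V^\star\le\frac{\upsilon r^2}{2\kappa}+o(r^2).$$

Halving the error requires a displacement of at least $\rho r/2-o(r)$. By Theorem 4, the number of updates $K$ satisfies

$$1+R^2\upsilon\,\frac Kn\ge\frac{\rho\sqrt{2\kappa}}8\,\big(1-o(1)\big).$$

Since $\sqrt2/8>1/6$, the claim holds for all small enough $r$. ∎
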